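# Clustered Standard Errors in Difference-in-Differences with Arbitrary Common Shocks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferman (2023) shows that, with a fixed number of linear factors whose variance vanishes at rate $1/N$, the unit-clustered $t$-statistic in difference-in-differences converges to a standard normal plus an independent shift. We prove a finite-sample version that needs no factor structure, no restriction on the strength or number of common shocks, and no moments. Its error is controlled by the size of the smallest cohort and by the expectation of a statistic computed from the residuals. We also prove a converse: with random sampling and large cohorts, clustered tests are asymptotically valid at all levels if and only if this statistic and the shift both vanish. Finally, we determine exactly which one-period extensions of the estimation window must increase the relative variance of persistent common shocks. This establishes a monotonicity property that had only been checked numerically.

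*Keywords:* common shocks; clustered standard errors; self-normalized sums; total positivity

*JEL Codes:* C12; C21; C23

## 1 Introduction

Since Bertrand et al. (2004), applications of difference-in-differences (DID) have routinely clustered standard errors by unit. This allows for serial correlation, but not for shocks that hit many units at once. Ferman (2023) studies the cost of ignoring such shocks. His main result, Proposition 2.1, states that the clustered $t$-statistic converges under the null to $Z+V$. Here $Z$ is standard normal, and the independent shift $V$ reflects the different exposure of treated and control units to the shocks.

That result assumes a linear model with a fixed number of factors, finite variances, a single treatment date, and factors of order $N^{-1/2}$. An applied researcher rarely knows whether the common shocks are of this kind. We remove these assumptions and strengthen the conclusion in three ways.

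First, Proposition 2.1 below gives a finite-sample error bound whenever units are independent conditional on the common shocks. Under random sampling, the approximation remains $Z+V$, with a shift that we identify at every shock strength. The error is bounded in terms of the smallest cohort size and the expectation of an observable measure $\hat L$ of how concentrated the residuals are.

Second, Proposition 2.2 shows that, with random sampling and large cohorts, clustered tests control size asymptotically at all levels *if and only if* $\hat L$ and $V$ both converge to zero in probability. No further regularity condition is imposed. In particular, heavy tails cannot offset spatial correlation at all levels.

Third, Proposition 2.3 concerns the time frame. Ferman verifies on a numerical grid that distortions grow with the number of periods when both kinds of shocks are AR(1) and the common ones are more persistent. We prove this for all parameter values, for unequal windows, and for a nonparametric class of processes. We also find the exact point at which it fails when periods are dropped between the two windows.

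Section 3 presents examples, including one in which a strong factor reverses the effect of the time frame. Section 4 concludes. Proofs are in the Appendix.

## 2 The Inference Problem

Section 2.1 introduces the estimator and the benchmark model. Section 2.2 reviews what is known, and Section 2.3 contains the results.

### 2.1 A DID model with common shocks

We observe outcomes $Y_{jt}$ for units $j=1,\dots,N$ and periods $t=1,\dots,T$. Units are partitioned into any number of cohorts $\mathcal I_g$, of sizes $N_g\ge2$, and $n=\min_gN_g$. Consider estimators of the form

$$\hat\alpha=\sum_{j=1}^NX_j,\qquad X_j=\frac1{N_g}\sum_{t=1}^T\omega_{gt}Y_{jt}\quad(j\in\mathcal I_g).$$

The weights $\omega_{gt}$ sum to zero over $t$ and over $g$. Additive unit and time effects therefore do not affect the statistics below, and we set them to zero. Whenever $j$ and $g$ appear together, $g$ is the cohort of unit $j$.

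Let $\bar X_g$ be the cohort mean and $\hat X_j=X_j-\bar X_g$. For a hypothesized value $\alpha_0$, define

$$Q=\sum_j\hat X_j^2,\qquad \hat t=\frac{\hat\alpha-\alpha_0}{\sqrt Q},\qquad \hat L=\frac{\sum_j|\hat X_j|^3}{Q^{3/2}}\le1. \tag{1}$$

If $Q=0$, we set $\hat t=+\infty$ and $\hat L=1$. The quantity $Q$ is the unit-level cluster-robust variance estimator from a regression on cohort-by-period indicators.

In the standard design there are two cohorts, indexed by a treatment indicator $D_j$. Write $\nabla$ for the post-treatment average minus the pre-treatment average. Then $X_j=\nabla Y_j/N_1$ for treated units and $X_j=-\nabla Y_j/N_0$ for controls. With staggered adoption, the same notation covers weighted averages of cohort-level DID comparisons.

Our benchmark, which we call *the factor model*, is the standard design with

$$Y_{jt}(0)=\lambda_t\mu_j+\epsilon_{jt},\qquad Y_{jt}(1)=Y_{jt}(0)+\alpha_{jt},$$

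where $\lambda_t$ is a row vector of $F$ factors. The unit-level variables $(D_j,\mu_j,(\epsilon_{jt})_t,(\alpha_{jt})_t)$ are iid, have finite variances, and are independent of the factors. Moreover, $\Pr(D_j=1)=c\in(0,1)$ and $\mathbb E[\nabla\epsilon_j|D_j]=0$. With $\bar\alpha_j$ the post-treatment average of $\alpha_{jt}$, let

$$\alpha=\mathbb E[\bar\alpha_j|D_j=1],\qquad e_j=\nabla\epsilon_j+D_j(\bar\alpha_j-\alpha),\qquad \mu_g^e=\mathbb E[\mu_j|D_j=g].$$

### 2.2 Existing results and their limitations

In the factor model with $\alpha_0=\alpha$, fixed $F$ and $T$, and $\lambda_t=\xi_t/\sqrt N$, Ferman (2023) obtains

$$\hat t\ \xrightarrow{d}\ Z+\frac{\nabla\xi(\mu_1^e-\mu_0^e)}{\sqrt{\operatorname{var}(e_j|D_j=1)/c+\operatorname{var}(e_j|D_j=0)/(1-c)}}. \tag{2}$$

His appendix treats factors of fixed strength, and an example with many factors, through separate limits.

The device of conditioning on common shocks comes from Andrews (2005), who studies regression under a fixed distribution with moment conditions. Rambachan and Roth (2020) obtain approximations with a bias term and a conservative variance in a design-based framework. Hounyo and Lin (2026) give uniform inference under spatial and serial dependence, but require a growing number of periods, a distance between units, and higher moments.

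For independent observations, Bentkus and Götze (1996) and Bentkus et al. (1996) prove Berry–Esseen bounds for the one-sample Student statistic in terms of truncated moments. We borrow their truncation method. What we add is a bound in terms of the residuals that holds for any number of cohorts and any shift.

Necessary and sufficient conditions for a normal limit are due to Giné et al. (1997) for iid sequences, to Mason (2005) for row-wise iid arrays, and to Li et al. (2026) for independent arrays. Chiang et al. (2023) give such a condition for iid clusters in a stable domain of attraction. These converses cannot simply be applied conditionally. With common shocks, the law of $\hat t$ is a mixture, and components that are too dispersed might be offset by components that are too concentrated. Ruling this out requires a different argument.

### 2.3 The clustered $t$-statistic under arbitrary common shocks

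#### 2.3.1 Setting

Let $\mathcal F$ be a $\sigma$-field that represents the common shocks and also determines the cohorts, the weights, and $\alpha_0$. A subscript $\mathcal F$ denotes conditioning.

**Assumption 2.1** (conditional independence). Given $\mathcal F$, the variables $X_1,\dots,X_N$ are independent.

**Assumption 2.2** (random sampling). Given $\mathcal F$, the $X_j$ are identically distributed within each cohort.

Both assumptions hold in the factor model, with $\mathcal F$ generated by the factors and the treatment indicators. More generally, they hold whenever units are drawn independently from a population, whatever the spatial process that generates outcomes, treatment effects and treatment assignment in that population. Assumption 2.1 alone also permits fixed or spatially correlated loadings, since these can be included in $\mathcal F$.

For an array $X$ with finite conditional variances, define

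$$s^2(X)=\sum_j\mathbb E_{\mathcal F}\big(X_j-\mathbb E_{\mathcal F}\bar X_g\big)^2,\quad V(X)=\frac{\sum_j\mathbb E_{\mathcal F}X_j-\alpha_0}{s(X)},\quad \kappa^2(X)=\frac{\sum_j\operatorname{var}_{\mathcal F}(X_j)}{s^2(X)}\le1.$$

Write $V^*=V(X)$ and $\kappa^*=\kappa(X)$. Under the null, $V^*$ is the conditional bias of the estimator in units of its standard error.

To dispense with moments, we apply these definitions to clipped variables. Let $m_g$ be the smallest median of the average conditional distribution of the $X_j$ in cohort $g$. Let $B>0$ solve

$$\sum_j\mathbb E_{\mathcal F}\min\{(X_j-m_g)^2/B^2,\,1\}=1/4. \tag{3}$$

Let $\tilde X_j$ be $X_j$ clipped to $[m_g-B,m_g+B]$, and set $V=V(\tilde X)$ and $\kappa=\kappa(\tilde X)$. Equation (3) has a unique solution when $\sum_j\Pr_{\mathcal F}(X_j\ne m_g)>1/4$. Otherwise, we set $V=0$ and $\kappa=1$.

Assumption 2.2 implies $\kappa=1$, and also $\kappa^*=1$ whenever $\kappa^*$ is defined.

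#### 2.3.2 Finite-sample distribution

Throughout, $C$ denotes an absolute constant that may change between appearances. The variable $Z$ is standard normal and independent of $\mathcal F$, with distribution function $\Phi$.

**Proposition 2.1.** *Let Assumption 2.1 hold. Almost surely, the following statements hold for every $x\in\mathbb R$.*

*(a) If $\kappa>0$, then*

$$\left|\Pr\nolimits_{\mathcal F}(\hat t\le x)-\Phi\Big(\frac{x-V}{\kappa}\Big)\right|\le C\,\frac{1+x^2}{\kappa^3}\Big(\mathbb E_{\mathcal F}\hat L+\frac1n\Big). \tag{4}$$

*(b) If the conditional variances are finite and not all zero, then (4) also holds with $(V,\kappa,\mathbb E_{\mathcal F}\hat L)$ replaced by $(V^*,\kappa^*,\beta)$, where*

$$\beta=\sum_j\mathbb E_{\mathcal F}\min\{y_j^2,|y_j|^3\},\qquad y_j=(X_j-\mathbb E_{\mathcal F}\bar X_g)/s(X).$$

The proof is in Appendix A.1.1. Under random sampling, taking expectations in (4) gives

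$$\big|\Pr(\hat t\le x)-\Pr(Z+V\le x)\big|\le C(1+x^2)\,\mathbb E[\hat L+1/n]. \tag{5}$$

The constant does not depend on the number of periods, cohorts or shocks, or on any distribution. In the factor model the shift is explicit.

**Corollary 2.1.** *In the factor model with $\alpha_0=\alpha$, let $s_g^2(l)=\operatorname{var}(l\mu_j+e_j|D_j=g)$ for row vectors $l$. Suppose that $s_0(\nabla\lambda)+s_1(\nabla\lambda)>0$ almost surely. Then*

$$V^*=\frac{\nabla\lambda(\mu_1^e-\mu_0^e)}{\sqrt{s_1^2(\nabla\lambda)/N_1+s_0^2(\nabla\lambda)/N_0}}. \tag{6}$$

*(a) If the law of the unit-level variables is fixed, then $\Pr(\hat t\le x)-\Pr(Z+V^*\le x)\to0$ for each $x$ as $N\to\infty$, uniformly over all such distributions of the factors.*

*(b) If $\mathbb E[|l(\mu_j-\mu_g^e)+e_j|^3\,|\,D_j=g]\le M_3\,s_g^3(l)$ for all $l$ and $g$, then, for any $F$ and $T$,*

$$|\Pr\nolimits_{\mathcal F}(\hat t\le x)-\Phi(x-V^*)|\le C(1+x^2)M_3/\sqrt n.$$

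Setting $\lambda_t=\xi_t/\sqrt N$ in part (a) recovers (2). Outside that regime, the factors also enter the denominator of the shift. If $\mu_1^e=\mu_0^e$, then $V^*=0$ however strong the factors are, in line with Andrews (2005).

#### 2.3.3 Size distortions

For $z>0$, let $\pi_z(v)=\Pr(|Z+v|>z)$. This function is even and strictly increasing in $|v|$, and $\pi_z(0)$ is the nominal level. By (5),

$$\big|\Pr(|\hat t|>z)-\mathbb E\,\pi_z(V)\big|\le C(1+z^2)\,\mathbb E[\hat L+1/n]. \tag{7}$$

With large cohorts, the test is thus approximately valid when $\hat L$ and $V$ are small. Both conditions are also necessary.

**Proposition 2.2.** *Consider any sequence of models that satisfies Assumptions 2.1 and 2.2, with $n\to\infty$ in probability. The following are equivalent:*

*(i) $\limsup\Pr(|\hat t|>z)\le\Pr(|Z|>z)$ for every $z>0$;*

*(ii) $\hat t\xrightarrow{d}N(0,1)$;*

*(iii) $\hat L\xrightarrow{p}0$ and $V\xrightarrow{p}0$.*

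*If $\hat L\xrightarrow{p}0$, the inequality in (i) for a single $z>0$ implies all three statements.*

The proof, in Appendix A.1.3, splits every cohort in half. Adding the two half-sample estimates essentially gives $\hat t$, while subtracting them essentially gives a sum of normalized residuals with random signs. Measured by the function $\log(1+x^2/32)$, the first statistic is at least as dispersed as the second, whatever the common shocks. The second is strictly more dispersed than $Z$ unless $\hat L$ vanishes.

**Remark 1.** The statistic $\hat L$ does not depend on $\alpha_0$, and there is always an $\mathcal F$-measurable $\alpha_0$ for which $V=0$. Hence, in the setting of Proposition 2.2, the left side of (5) vanishes for all $x$ and all such sequences of measurable hypothesized values if and only if $\hat L\xrightarrow{p}0$. The condition for the $Z+V$ approximation cannot be weakened.

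**Choice of the time frame:** a *window* $(a,b,d)$ consists of $a\ge1$ consecutive pre-treatment periods, followed by $d\ge0$ unused periods and then $b\ge1$ post-treatment periods. The usual estimator has $d=0$. An event-study coefficient has $b=1$, with $d$ determined by the horizon.

Consider scalar processes $x_t$ such that

$$\operatorname{var}(x_{t+h}-x_t)=2\sum_{k=0}^{h-1}\delta_k,\qquad\delta_0>0,\quad\delta_k\ge0. \tag{8}$$

A stationary AR(1) with coefficient $\rho\in[0,1)$ has $\delta_k=\delta_0\rho^k$, and a random walk corresponds to $\rho=1$. Let $\delta^\lambda$ and $\delta^\epsilon$ be the sequences for a common and an idiosyncratic process. Let $\phi(a,b,d)$ be the ratio of $\operatorname{var}(\nabla x)$ for the first process to $\operatorname{var}(\nabla x)$ for the second.

**Assumption 2.3** (common shocks are more persistent). $\delta_l^\lambda\delta_k^\epsilon\ge\delta_k^\lambda\delta_l^\epsilon$ for all $k<l$.

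**Proposition 2.3.** *Under Assumption 2.3:*

*(a) $\phi(a,b,d+1)\ge\phi(a,b,d)$.*

*(b) $\phi(a+1,b,d)\ge\phi(a,b,d)$ if $d=0$ or if*

$$(a+b)(a+b+1)\ge2a(a+1). \tag{9}$$

*For AR(1) processes with $0\le\rho_\epsilon<\rho_\lambda\le1$, the increases in (a) and (b) are strict. Conversely:*

*(c) If $d\ge1$ and (9) fails, then $\phi(a+1,b,d)<\phi(a,b,d)$ for $\rho_\epsilon=0$ and all sufficiently small $\rho_\lambda>0$.*

Since $\phi$ is symmetric in $a$ and $b$, the proposition also covers extensions of the post-treatment window. Applying (b) twice shows that $\phi(T/2,T/2,0)$ increases in even $T$. Ferman (2023, Appendix A.4) checks this numerically for AR(1) processes with $T\le200$, and proves the AR(1) case of (a) with $a=b=1$.

**Corollary 2.2.** *In the factor model with $\alpha_0=\alpha$, suppose that treatment effects are constant and that loadings and idiosyncratic shocks are uncorrelated given $D_j$. Given $D_j=g$, let $\epsilon_{jt}$ have mean zero and satisfy (8) with sequence $\sigma_g^2\delta^\epsilon$, where $\sigma_g>0$. Let the factors be a centered Gaussian process with $\operatorname{var}(\lambda_{t+h}-\lambda_t)=2\Omega\sum_{k<h}\delta_k^\lambda$, where $(\mu_1^e-\mu_0^e)'\Omega(\mu_1^e-\mu_0^e)>0$. Then, for any cohort sizes and any scale of $\Omega$, the approximate rejection rate $\mathbb E\,\pi_z(V^*)$ depends on the window only through $\phi$, and is strictly increasing in $\phi$.*

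## 3 Examples

### 3.1 Sharpness of the bound

Take two cohorts of size $n$, with $\nabla Y_j$ independent random signs and $\alpha_0=0$. Then $\mathbb E\hat L=O(n^{-1/2})$, while $\hat t$ has an atom at zero of order $n^{-1/2}$. No continuous approximation can therefore improve on the order of the first term in (5).

Now let the $X_j$ be iid standard normal and $\alpha_0=0$. Fix all cohort sizes at $n$, and let the number of cohorts grow. Then $V=0$ and $\mathbb E\hat L\to0$, but $\hat t\xrightarrow{d}N(0,n/(n-1))$. The term $1/n$ is thus also needed.

### 3.2 A strong factor can reverse the effect of the time frame

Consider the factor model with $c=1/2$, no treatment effects, and Gaussian white noise $\epsilon_{jt}$. Let $\mu_j=(D_j,\mu_{j2})'$ with $\mu_{j2}$ standard normal, and $\lambda_t=(\xi_{1t}/\sqrt N,\xi_{2t})$. Here $\xi_1$ is a centered Gaussian AR(1) with coefficient $1/2$, and $\xi_2$ is a centered Gaussian random walk. All primitive variables are independent. The first factor is weak and affects only treated units, while the second is strong and balanced across groups.

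Let $v_1$, $v_2$ and $v_\epsilon$ be the variances of $\nabla\xi_1$, $\nabla\xi_2$ and $\nabla\epsilon_j$. Corollary 2.1 gives

$$\hat t\ \xrightarrow{d}\ Z+\frac{\sqrt{v_1}\,Z_1}{2\sqrt{v_2Z_2^2+v_\epsilon}},$$

with $Z,Z_1,Z_2$ independent standard normals. The following ratios are computed from (A.4) for the window $(T/2,T/2,0)$ and normalized to one at $T=2$.

| $T$ | 2 | 4 | 10 |
|---|---|---|---|
| $v_1/v_\epsilon$ | 1 | 1.875 | 3.699 |
| $v_1/v_2$ | 1 | 0.625 | 0.218 |

Approximation (2) depends on $v_1/v_\epsilon$ and predicts more over-rejection in longer panels. When the idiosyncratic variance is zero, however, the actual limit depends only on $v_1/v_2$, which is strictly decreasing by Proposition 2.3. By continuity, the limiting rejection rate falls with $T$ over any given finite range, provided the idiosyncratic variance is small enough. This happens even though both factors are more persistent than the idiosyncratic shocks.

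## 4 Recommendations & Concluding Remarks

With random sampling and large cohorts, clustered inference can fail for only two reasons: a few units dominate the residual variance, or the estimator is shifted conditional on the common shocks. The first problem can be assessed by reporting $\hat L$. We have not computed the constant in (5), so $\hat L$ indicates only the order of the error. A small $\hat L$ says nothing about the shift $V$, which must be addressed through the research design.

Shortening the time frame reduces the distortion under Assumption 2.3 and the conditions of Corollary 2.2, at any factor strength, when the two windows are adjacent. It need not do so when factors differ in persistence, or when periods are skipped. For an event-study coefficient beyond the first treated period, for instance, (9) holds only for $a\le2$, so adding a fourth baseline period can reduce the distortion.

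## References

Andrews, D. W. K. (2005). Cross-section regression with common shocks. *Econometrica*, 73:1551–1585.

Bentkus, V., Bloznelis, M., and Götze, F. (1996). A Berry–Esséen bound for Student's statistic in the non-i.i.d. case. *Journal of Theoretical Probability*, 9:765–796.

Bentkus, V. and Götze, F. (1996). The Berry–Esseen bound for Student's statistic. *Annals of Probability*, 24:491–503.

Bertrand, M., Duflo, E., and Mullainathan, S. (2004). How much should we trust differences-in-differences estimates? *Quarterly Journal of Economics*, 119:249–275.

Buja, A., Logan, B. F., Reeds, J. A., and Shepp, L. A. (1994). Inequalities and positive-definite functions arising from a problem in multidimensional scaling. *Annals of Statistics*, 22:406–438.

Chen, L. H. Y. and Shao, Q.-M. (2007). Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, 13:581–599.

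Chiang, H. D., Sasaki, Y., and Wang, Y. (2023). Genuinely robust inference for clustered data. arXiv:2308.10138.

Ferman, B. (2023). Inference in difference-in-differences: How much should we trust in independent clusters? *Journal of Applied Econometrics*, 38:358–369. Numbering follows arXiv:1909.01782, September 2022 draft.

Giné, E., Götze, F., and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *Annals of Probability*, 25:1514–1531.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 5:361–374.

Hounyo, U. and Lin, J. (2026). Beyond Gaussian limits: Panel inference with spatially and serially dependent common effects. arXiv:2605.00709.

Karlin, S. (1968). *Total Positivity*. Stanford University Press.

Li, X., Liu, S.-H., Shao, Q.-M., Shi, H., and Xu, J.-Y. (2026). Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays. arXiv:2611.08137.

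Mason, D. M. (2005). The asymptotic distribution of self-normalized triangular arrays. *Journal of Theoretical Probability*, 18:853–870.

Rambachan, A. and Roth, J. (2020). Design-based uncertainty for quasi-experiments. arXiv:2008.00602.

## A Appendix

### A.1 Proofs of the main results

#### A.1.1 Proof of Proposition 2.1

We work under a regular conditional distribution given $\mathcal F$ and drop the subscript.

We use Theorem 2.1 of Chen and Shao (2007) in the following form. Let $X_1,\dots,X_N$ be independent. Let $z_j$ be a function of $X_j$, with $\mathbb Ez_j=0$ and $\sum_j\mathbb Ez_j^2=1$, and put $W=\sum_jz_j$. If $\Delta$ is a function of all the variables and $\Delta_j$ is a function of $(X_i)_{i\ne j}$, then

$$\sup_y|\Pr(W+\Delta\le y)-\Phi(y)|\le6.1\sum_j\mathbb E\min\{z_j^2,|z_j|^3\}+\mathbb E|W\Delta|+\sum_j\mathbb E|z_j(\Delta-\Delta_j)|. \tag{A.1}$$

**Lemma A.1.** *Take any constants $m_g$ and $B>0$, and let $\tilde X_j$ be $X_j$ clipped to $[m_g-B,m_g+B]$. Put*

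$$y_j=(X_j-m_g)/B,\qquad\tilde y_j=(\tilde X_j-m_g)/B,\qquad L=\sum_j\mathbb E|\tilde y_j|^3.$$

*If $s^2(\tilde X)\ge B^2/8$ and $\kappa(\tilde X)>0$, then (4) holds with $(V,\kappa,\mathbb E\hat L)$ replaced by $(V(\tilde X),\kappa(\tilde X),L)$.*

**Proof.** In this proof, $s$, $V$ and $\kappa$ refer to $\tilde X$. Let $\nu_g$ be the cohort average of $\mathbb E\tilde y_j$, and define

$$\zeta_j=B(\tilde y_j-\nu_g)/s,\qquad\eta_j=\zeta_j-\mathbb E\zeta_j,\qquad u_j=\zeta_j^2-\mathbb E\zeta_j^2.$$

These variables are bounded by $C$, with $\sum_j\mathbb E\zeta_j^2=1$ and $\sum_j\mathbb E\eta_j^2=\kappa^2$. Jensen's inequality gives $\sum_j\mathbb E|\zeta_j|^3\le CL$. Hence, by Hölder's inequality and boundedness,

$$\sum_j\mathbb E\big[|\eta_j|^3+|\eta_ju_j|+u_j^2\big]\le CL. \tag{A.2}$$

Let $U=\sum_ju_j$, $H_g=\sum_{j\in\mathcal I_g}\eta_j$ and $R=\sum_gH_g^2/N_g$. Then $\mathbb EU^2\le CL$. Since the $H_g$ are independent and centered,

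$$\mathbb ER^2\le n^{-2}\,\mathbb E\Big(\sum_gH_g^2\Big)^2\le n^{-2}\,\mathbb E\Big(\sum_j\eta_j\Big)^4\le Cn^{-2}.$$

With probability at least $1-L$, no variable is clipped. Because $\sum_{j\in\mathcal I_g}\mathbb E\zeta_j=0$, on this event

$$(\hat\alpha-\alpha_0)/s=V+\sum_j\eta_j,\qquad Q/s^2=1+U-R.$$

Chebyshev's inequality gives $\Pr(1+U-R<1/4)\le C(L+1/n)$.

Let $\sigma^2=\sum_j\mathbb E(\eta_j-xu_j/2)^2$. By (A.2), $|\sigma^2-\kappa^2|\le C(1+x^2)L$. We may assume $|\sigma^2-\kappa^2|\le\kappa^2/2$, since otherwise the claim is trivial.

The function $\psi(y)=\max\{1+y,1/4\}^{1/2}$ is 1-Lipschitz and satisfies $|\psi(y)-1-y/2|\le Cy^2$. Set

$$z_j=\frac{\eta_j-xu_j/2}{\sigma},\qquad\Delta=-\frac x\sigma\Big[\psi(U-R)-1-\frac U2\Big].$$

Outside an event of probability at most $C(L+1/n)$, we have $\hat t\le x$ if and only if $W+\Delta\le(x-V)/\sigma$. Define $\Delta_j$ by replacing $\eta_j$ and $u_j$ with zero in $\Delta$. We bound the three terms in (A.1).

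First, (A.2) gives

$$\sum_j\mathbb E\min\{z_j^2,|z_j|^3\}\le C\sum_j\mathbb E\big[|\eta_j|^3/\kappa^3+x^2u_j^2/\kappa^2\big]\le C(1+x^2)L/\kappa^3.$$

Second, $|\Delta|\le C|x|(R+U^2)/\kappa$ and $\mathbb E[|W|R]\le C/n$. Expanding the product and using $|z_j|\le C(1+|x|)/\kappa$,

$$\mathbb E[W^2U^2]\le\sum_j\mathbb E[z_j^2u_j^2]+3\,\mathbb EU^2\le C(1+x^2)L/\kappa^2.$$

Thus $\mathbb E[|W|U^2]\le(\mathbb EU^2\,\mathbb E[W^2U^2])^{1/2}\le C(1+|x|)L/\kappa$. It follows that $\mathbb E|W\Delta|\le C(1+x^2)(L+1/n)/\kappa^2$.

Third,

$$|\Delta-\Delta_j|\le\frac{C|x|}\kappa\Big(|u_j|+\frac{\eta_j^2+2|\eta_j||H_g-\eta_j|}n\Big).$$

The variable $H_g-\eta_j$ is independent of $X_j$ and has second moment at most one. Therefore

$$\sum_j\mathbb E|z_j(\Delta-\Delta_j)|\le\frac{C|x|}{\kappa^2}\sum_j\mathbb E\Big[(|\eta_j|+|xu_j|)\Big(|u_j|+\frac{|\eta_j|}n\Big)\Big]\le\frac{C(1+x^2)}{\kappa^2}\Big(L+\frac1n\Big).$$

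The lemma follows from (A.1) and $\sup_y|\Phi(y/\sigma)-\Phi(y/\kappa)|\le C|\sigma^2-\kappa^2|/\kappa^2$. ∎

**Proof of part (a).** If $\sum_j\Pr(X_j\ne m_g)\le1/4$, then $\mathbb E\hat L\ge\Pr(Q=0)\ge3/4$ and the claim is trivial. It is also trivial if $n<6$. Otherwise, we apply Lemma A.1 with the medians $m_g$ and the solution $B$ of (3), so that $\sum_j\mathbb E\tilde y_j^2=1/4$.

A variable $y$ with median zero satisfies $|\mathbb Ey|\le\max\{\mathbb Ey_+,\mathbb Ey_-\}\le(\mathbb Ey^2/2)^{1/2}$. Applying this to the average law of the $\tilde y_j$ in each cohort gives $s^2(\tilde X)\ge B^2/8$. It remains to show that $L\le C\,\mathbb E\hat L$.

For distinct $j,k$ in the same cohort, let

$$E_{jk}=\Big\{y_jy_k\le0,\ \sum_{i\ne j}\tilde y_i^2<1\Big\}.$$

On this event, no variable other than $X_j$ is clipped, so $Q\le B^2\sum_iy_i^2\le B^2(1+y_j^2)$. Also $|X_j-X_k|\ge B|y_j|$. If $Q>0$, it follows that $|X_j-X_k|/\sqrt Q\ge|\tilde y_j|/\sqrt2$. Since

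$$\sum_{j,k\in\mathcal I_g}|X_j-X_k|^3\le8N_g\sum_{j\in\mathcal I_g}|\hat X_j|^3,$$

we obtain

$$\hat L\ge2^{-9/2}\sum_j|\tilde y_j|^3\,\frac1{N_g}\sum_{k\in\mathcal I_g\setminus\{j\}}1_{E_{jk}}.$$

This also holds when $Q=0$, because the right side is then zero. By independence, the median property and Markov's inequality,

$$\sum_{k\in\mathcal I_g\setminus\{j\}}\Pr(E_{jk}|X_j)\ge\Big(\frac{N_g}2-1\Big)-\frac{N_g-1}4\ge\frac{N_g}8.$$

Hence $\mathbb E\hat L\ge2^{-15/2}L$. ∎

**Proof of part (b).** We may assume $\beta\le\kappa^{*2}/6$. In Lemma A.1, take $m_g=\mathbb E\bar X_g$ and $B=s(X)$. Each of $L$, $\sum_j\mathbb E|y_j-\tilde y_j|$ and $\sum_j\mathbb E(y_j^2-\tilde y_j^2)$ lies in $[0,\beta]$. In particular, $\sum_gN_g|\nu_g|\le\beta$.

Put $\tilde s=s(\tilde X)/B$ and $\tilde\sigma^2=\sum_j\operatorname{var}(\tilde y_j)$. Since $|\nu_g|$, $|\mathbb Ey_j|$ and $|\mathbb E\tilde y_j|$ are at most one,

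$$1-2\beta\le\tilde s^2\le1,\qquad|\tilde\sigma^2-\kappa^{*2}|\le3\beta.$$

The lemma therefore applies, and $\kappa(\tilde X)=\tilde\sigma/\tilde s\ge\kappa^*/\sqrt2$. Finally,

$$\Phi\Big(\frac{x-V(\tilde X)}{\kappa(\tilde X)}\Big)=\Phi\Big(\frac{\tilde sx-V^*-\sum_gN_g\nu_g}{\tilde\sigma}\Big),$$

which differs from $\Phi((x-V^*)/\kappa^*)$ by at most $C(1+|x|)\beta/\kappa^{*2}$. ∎

#### A.1.2 Proof of Corollary 2.1

**Proof.** Equation (6) follows from the definition of $V^*$. By Proposition 2.1(b), it suffices to bound $\beta$.

For (a), write the centered vector $(\mu_j',e_j)'$, given $D_j=g$, as a fixed linear transformation of a vector $\chi_j$ with identity covariance and dimension at most $F+1$. The Cauchy–Schwarz inequality and $s(X)\ge s_g(\nabla\lambda)/\sqrt{N_g}$ give $|y_j|\le\|\chi_j\|/\sqrt{N_g}$. Hence, for given cohort sizes,

$$\beta\le\sum_{g=0,1}\mathbb E\big[\|\chi_j\|^2\min\{1,\|\chi_j\|/\sqrt n\}\,\big|\,D_j=g\big].$$

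This bound does not involve the factors, and it tends to zero as $n\to\infty$ by dominated convergence. Since $0<c<1$, we have $n\to\infty$ in probability, and (a) follows.

For (b), $M_3\ge1$ and

$$\beta\le M_3\sum_{g=0,1}N_g^{-1/2}\Big(\frac{s_g^2(\nabla\lambda)/N_g}{s^2(X)}\Big)^{3/2}\le\frac{M_3}{\sqrt n}.\qquad∎$$

#### A.1.3 Proof of Proposition 2.2

Let $\tau=1/32$ and $f(x)=\log(1+\tau x^2)$. The first lemma is a studentized analogue of the inequalities between sums and differences of iid variables in Buja et al. (1994). Giné et al. (1997) use a related positivity argument for moments of self-normalized sums.

**Lemma A.2.** *Let $(S_1,Q_1)$ and $(S_2,Q_2)$ be iid given $\mathcal F$. For $M>0$, let $\mathcal E$ be the event that $Q_i>0$ and $|S_i|\le M\sqrt{Q_i}$ for both $i$. Put $t^\pm=(S_1\pm S_2)/\sqrt{Q_1+Q_2}$. Then $|t^\pm|\le\sqrt2M$ on $\mathcal E$, and*

$$\mathbb E[f(t^+)1_{\mathcal E}]\ge\mathbb E[f(t^-)1_{\mathcal E}].$$

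**Proof.** The first claim follows from the Cauchy–Schwarz inequality. On $\mathcal E$, Frullani's integral gives

$$f(t^+)-f(t^-)=\int_0^\infty e^{-u(Q_1+Q_2)}\Big[e^{-u\tau(S_1-S_2)^2}-e^{-u\tau(S_1+S_2)^2}\Big]\frac{du}u.$$

For each realization, the integrand has constant sign, and the integral is bounded on $\mathcal E$. We may therefore exchange expectation and integration.

Fix $u$. The bracket is the average of $2\sin(\theta S_1)\sin(\theta S_2)$ over $\theta\sim N(0,2u\tau)$. For each $\theta$,

$$\mathbb E_{\mathcal F}\big[1_{\mathcal E}\,e^{-u(Q_1+Q_2)}\sin(\theta S_1)\sin(\theta S_2)\big]=\Big(\mathbb E_{\mathcal F}\big[1\{Q_1>0,|S_1|\le M\sqrt{Q_1}\}\,e^{-uQ_1}\sin(\theta S_1)\big]\Big)^2,$$

which is nonnegative. ∎

**Lemma A.3.** *If the $\varsigma_j$ are independent uniform signs and $\sum_jw_j^2=1$, then*

$$\mathbb Ef\Big(\sum_jw_j\varsigma_j\Big)\ge\mathbb Ef(Z)+\frac{\tau^2}2\sum_jw_j^4.$$

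**Proof.** From $f(x)=2\operatorname{Re}\log(1+i\sqrt\tau x)$, we get $|f^{(6)}|\le240\tau^3$. Since $f^{(4)}(0)=-12\tau^2$ and $f^{(5)}(0)=0$, it follows that $f^{(4)}(x)\le-12\tau^2+120\tau^3x^2$.

Start from $\sum_jw_jZ_j$ with iid standard normals $Z_j$, and replace them with the $\varsigma_j$ one at a time, as in Lindeberg's method. At step $j$, the sum $R_j$ of the other terms has $\mathbb ER_j^2\le1$. Among the first five moments of $Z_j$ and $\varsigma_j$, only the fourth differs. By Taylor's theorem, the step increases the expectation of $f$ by at least

$$\frac{1-3}{24}\,w_j^4\,\mathbb Ef^{(4)}(R_j)-\frac{240\tau^3(1+15)}{720}\,w_j^6\ \ge\ \Big(\tau^2-\frac{46}3\tau^3\Big)w_j^4\ \ge\ \frac{\tau^2}2w_j^4.$$

Summing over $j$ proves the lemma. ∎

**Proof of Proposition 2.2.** By (5), (iii) implies (ii), and (ii) clearly implies (i). If $\hat L\xrightarrow{p}0$ and the inequality in (i) holds for one $z$, then (7) gives $\mathbb E[\pi_z(V)-\pi_z(0)]\to0$, so $V\xrightarrow{p}0$. It remains to show that (i) implies $\hat L\xrightarrow{p}0$.

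Assume (i). Then $\Pr(Q=0)\to0$ and $\hat t=O_p(1)$. Let $w_j=\hat X_j/\sqrt Q$, with $w=(1,0,\dots,0)$ if $Q=0$.

*Step 1: splitting the sample.* We use a coupling in the spirit of Hájek (1960). Attach to the units iid uniform variables on $[0,1]$, independent of the data and of $\mathcal F$. Let $\varsigma_j=1$ if the variable of unit $j$ exceeds $1/2$, and $\varsigma_j=-1$ otherwise. Put $t^\circ=\sum_jw_j\varsigma_j$, so that $\mathbb E(t^\circ)^2=1$ and $\mathbb E(t^\circ)^4\le3$.

Let $h_g=\lfloor N_g/2\rfloor$ and $r_g=N_g/(2h_g)$. Let $\mathcal A_{g1}$ and $\mathcal A_{g2}$ contain the $h_g$ units of cohort $g$ with the largest and the smallest uniforms, respectively, and let $\bar X_{g1}$ and $\bar X_{g2}$ be their means. If $N_g$ is odd, one unit $o(g)$ is left out. Define

$$S_i=\frac12\Big(\sum_gN_g\bar X_{gi}-\alpha_0\Big),\qquad Q_i=\sum_g\sum_{j\in\mathcal A_{gi}}(X_j-\bar X_{gi})^2,\qquad i=1,2.$$

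By Assumptions 2.1 and 2.2, these two pairs are iid given $\mathcal F$. Define $t^\pm$ as in Lemma A.2, with value zero if $Q_1+Q_2=0$. We claim that

$$\Pr(Q_1+Q_2=0)\to0,\qquad t^+=\hat t+o_p(1),\qquad t^-=t^\circ+o_p(1). \tag{A.3}$$

Let $\mathbb E^\circ$ denote expectation over the uniforms alone. Because residuals sum to zero within cohorts,

$$S_1+S_2-(\hat\alpha-\alpha_0)=-\sum_{g:\,N_g\text{ odd}}r_g\hat X_{o(g)}.$$

Under $\mathbb E^\circ$ the summands are independent and centered, so the second moment of this difference is at most $CQ/n$. Next,

$$0\le Q-Q_1-Q_2=\sum_{g:\,N_g\text{ odd}}\hat X_{o(g)}^2+\sum_{g,i}\frac1{h_g}\Big(\sum_{j\in\mathcal A_{gi}}\hat X_j\Big)^2.$$

By the variance formula for sampling without replacement, $\mathbb E^\circ(Q-Q_1-Q_2)\le3Q/n$.

Finally, let $\iota_j$ equal $1$ on $\mathcal A_{g1}$, $-1$ on $\mathcal A_{g2}$, and $0$ otherwise. Put $\vartheta_j=r_g\iota_j-\varsigma_j$. In cohort $g$, at most $1+\frac12|\sum_{j\in\mathcal I_g}\varsigma_j|$ units have $\iota_j\ne\varsigma_j$, and $0\le r_g-1\le1/(N_g-1)$. The $\vartheta_j$ are exchangeable within cohorts, so $\mathbb E^\circ\vartheta_j^2\le C/\sqrt n$.

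By exchangeability, each sum $\sum_{j\in\mathcal I_g}\vartheta_j\hat X_j$ has mean zero. Its variance is $(\mathbb E^\circ\vartheta_k^2-\mathbb E^\circ\vartheta_k\vartheta_l)\sum_{j\in\mathcal I_g}\hat X_j^2$, for any distinct $k,l\in\mathcal I_g$. These sums are independent across cohorts, so

$$\mathbb E^\circ\Big(S_1-S_2-\sum_j\varsigma_j\hat X_j\Big)^2=\mathbb E^\circ\Big(\sum_j\vartheta_j\hat X_j\Big)^2\le\frac{CQ}{\sqrt n}.$$

The three bounds and the tightness of $\hat t$ and $t^\circ$ prove (A.3).

*Step 2: the event $\mathcal E$ has high probability.* For two events that are conditionally independent and conditionally equally likely, Jensen's inequality bounds the squared probability of either by the probability of their intersection. Thus

$$\Pr(Q_1=0)^2\le\Pr(Q_1+Q_2=0)\to0.$$

If $Q_i>0$ and $|S_i|>M\sqrt{Q_i}$ for both $i$, then $\max\{|t^+|,|t^-|\}=(|S_1|+|S_2|)/\sqrt{Q_1+Q_2}>M$. Hence

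$$\Pr\big(Q_1>0,\ |S_1|>M\sqrt{Q_1}\big)^2\le\Pr(|t^+|>M)+\Pr(|t^-|>M).$$

By (i) and (A.3), the limit superior of the right side is at most $C/M^2$. Therefore $\limsup\Pr(\mathcal E^c)\le C/M$.

*Step 3: comparison with the normal.* The function $f_M=\min\{f,f(\sqrt2M)\}$ is bounded and Lipschitz. Lemma A.2 and (A.3) give

$$\mathbb E[f_M(t^\circ)1_{\mathcal E}]\le\mathbb Ef_M(\hat t)+o(1)=\int_0^{\sqrt2M}f'(z)\Pr(|\hat t|>z)\,dz+o(1).$$

By (i) and the reverse Fatou lemma, the limit superior is at most $\mathbb Ef(Z)$. Since $\mathbb Ef(t^\circ)^2\le3\tau^2$, the Cauchy–Schwarz inequality gives

$$\mathbb Ef(t^\circ)\le\mathbb E[f_M(t^\circ)1_{\mathcal E}]+C\big[\Pr(\mathcal E^c)+\Pr(|t^\circ|>\sqrt2M)\big]^{1/2}.$$

Thus $\limsup\mathbb Ef(t^\circ)\le\mathbb Ef(Z)+C/\sqrt M$ for every $M\ge1$. Letting $M\to\infty$ and applying Lemma A.3 conditionally on the data, we find that $\mathbb E\sum_jw_j^4\to0$. The proof is complete because $\hat L=\sum_j|w_j|^3\le(\sum_jw_j^4)^{1/2}$. ∎

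### A.2 Proofs on the time frame

#### A.2.1 Proof of Proposition 2.3

**Proof.** *Step 1: a formula for the variance.* Write $\nabla x=\sum_tw_tx_t$. Because $\sum_tw_t=0$,

$$\operatorname{var}(\nabla x)=-\frac12\sum_{s,t}w_sw_t\operatorname{var}(x_s-x_t)=\sum_{k\ge0}c_k\delta_k,\qquad c_k=\sum_{|s-t|\le k}w_sw_t. \tag{A.4}$$

Let $k_1=d+\min\{a,b\}$, $k_2=d+\max\{a,b\}$ and $K=a+b+d$. The distance between a uniformly drawn pre-treatment period and an independent uniformly drawn post-treatment period has probability function

$$p_k=\frac{(\min\{k-d,\,a,\,b,\,K-k\})_+}{ab}.$$

Let $P_k=\sum_{i\le k}p_i$. Two independent uniform draws from $a$ consecutive periods are within $k$ of each other with probability

$$A_k(a)=\frac{2k+1}a-\frac{k(k+1)}{a^2}\ \ (k\le a),\qquad A_k(a)=1\ \ (k\ge a).$$

Therefore $c_k=A_k(a)+A_k(b)-2P_k$, and

$$c_k-c_{k-1}=2(a-k)_+/a^2+2(b-k)_+/b^2-2p_k.$$

Three facts follow.

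- (F1) On $[0,k_2]$, the sequence $c_k$ is concave and $P_k$ is convex, with $c_0>0$ and $P_0=0$.
- (F2) On $[k_1,k_2]$, we have $p_k=1/\max\{a,b\}$, and $c_k$ is nonincreasing.
- (F3) On $[k_2,K]$, we have $c_k=(K-k)(K-k-1)/(ab)$.

In particular, $c_k>0$ for $k\le K-2$ and $c_k=0$ for larger $k$. Below, all ranges for ratios are understood to be intersected with $[0,K-2]$. By (F1), $P_k/k$ is nondecreasing and $c_k/k$ is nonincreasing on $[1,k_2]$, which gives one more fact.

- (F4) The ratio $P_k/c_k$ is nondecreasing on $[0,k_2]$.

Let $c_k'$ be the coefficients of the extended window. By the Cauchy–Binet identity, used as in the theory of total positivity (Karlin, 1968), the change in $\phi$ has the sign of

$$\sum_{k<l}(c_l'c_k-c_k'c_l)(\delta_l^\lambda\delta_k^\epsilon-\delta_k^\lambda\delta_l^\epsilon). \tag{A.5}$$

For (a) and (b), it therefore suffices to show that $c_k'/c_k$ is nondecreasing on $[0,K-2]$. All terms of (A.5) are then nonnegative. In the AR(1) case with $\rho_\epsilon<\rho_\lambda$, the term $(k,l)=(0,K-1)$ is positive, which gives strictness.

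*Step 2: increasing $d$.* Here $c_k'=c_k+2p_k$, so we consider $p_k/c_k$. It is zero on $[0,d]$. On $[d,k_1]$ it equals $(k-d)/(ab\,c_k)$, which is nondecreasing because $c_k$ is concave and $c_d\ge0$. On $[k_1,k_2]$ it is nondecreasing by (F2). From $k_2$ on, it equals $1/(K-k-1)$. This proves (a).

*Step 3: increasing $a$, for $k\ge a$.* Put $r_k=(a+1)c_k'-ac_k$. We must show that $r_k/c_k$ is nondecreasing. The distance from the added period to a uniform post-treatment period has distribution function $G_k=\min\{(k-a-d)_+/b,1\}$. Hence

$$r_k=\min\Big\{1,\frac{k(k+1)}{a(a+1)}\Big\}+A_k(b)-2G_k.$$

For $k\ge a$, this gives $r_k/c_k=1+2(P_k-G_k)/c_k$.

On $[a,a+d]$, we have $G_k=0$, and (F4) applies. The range $[a+d,k_2]$ has more than one point only if $a<b$. In that case $P_k$ and $G_k$ both increase in steps of $1/b$, so their difference is a nonnegative constant, and (F2) applies. From $k_2$ on, $r_k=2(K-k)/b$ and $r_k/c_k=2a/(K-k-1)$. The ratio is thus nondecreasing for $k\ge a$.

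*Step 4: increasing $a$, for $k\le a$.* Here $G_k=0$. Let

$$u=\frac1a,\qquad u'=\frac1{a+1},\qquad v=\frac1b,\qquad\bar c_k=A_k(a)+A_k(b),\qquad q_k=\frac{k(k+1)}{2k+1}.$$

The sequence $q_k$ is strictly increasing. For $k\le\min\{a,b\}$,

$$r_k=(2k+1)\big[v+(uu'-v^2)q_k\big],\qquad\bar c_k=(2k+1)\big[u+v-(u^2+v^2)q_k\big].$$

Suppose first that $d=0$. For $k\le\min\{a,b\}$, we have $c_k=\bar c_k-(2k+1)uvq_k$. Then $r_k/c_k$ is a ratio of linear functions of $q_k$, whose derivative has the sign of

$$(uu'-v^2)(u+v)+v(u^2+v^2+uv)=uu'(u+v)+u^2v>0.$$

On $[b,a]$, if this range is nonempty, $r_k$ is positive and increasing, while $c_k$ is nonincreasing by (F2). This proves (b) for $d=0$.

Suppose next that (9) holds, or equivalently that $(1+bu)(1+bu')\ge2$. We have $r_k/c_k=(r_k/\bar c_k)(1+2P_k/c_k)$, and both factors are positive. By (F4), it suffices to show that $r_k/\bar c_k$ is nondecreasing. For $k\le\min\{a,b\}$, its derivative in $q_k$ has the sign of

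$$(uu'-v^2)(u+v)+v(u^2+v^2)=uv^2\big[(1+bu)(1+bu')-2\big], \tag{A.6}$$

which is nonnegative. For $b\le k\le a$, we have $r_k=1+k(k+1)uu'$ and $\bar c_k=1+(2k+1)u-k(k+1)u^2$. Thus, for $b<k\le a$,

$$r_k\bar c_{k-1}-r_{k-1}\bar c_k=2u\big[(1+ku)(1+ku')-2\big]\ge0.$$

This completes the proof of (b).

*Step 5: necessity.* If $d\ge1$, then $c_k=\bar c_k$ for $k=0,1$. If (9) fails, then (A.6) is negative, so $c_1'c_0-c_0'c_1<0$. With $\rho_\epsilon=0$, expression (A.5) is a positive multiple of

$$(c_1'c_0-c_0'c_1)\rho_\lambda+O(\rho_\lambda^2),$$

which is negative for small $\rho_\lambda>0$. This proves (c). ∎

#### A.2.2 Proof of Corollary 2.2

**Proof.** Let $v_\lambda=\sum_kc_k\delta_k^\lambda$ and $v_\epsilon=\sum_kc_k\delta_k^\epsilon$, so that $\phi=v_\lambda/v_\epsilon$. Applying (A.4) to linear combinations of the factors shows that $\nabla\lambda$ has the law of $\sqrt{v_\lambda}\,\Gamma$, where $\Gamma\sim N(0,\Omega)$ is a row vector. With $\Sigma_g=\operatorname{var}(\mu_j|D_j=g)$, we also have $s_g^2(l)=l\Sigma_gl'+\sigma_g^2v_\epsilon$. By (6), for given cohort sizes,

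$$V^*\ \overset d=\ \frac{\Gamma(\mu_1^e-\mu_0^e)}{\sqrt{\sum_{g=0,1}(\Gamma\Sigma_g\Gamma'+\sigma_g^2/\phi)/N_g}}.$$

The numerator is nonzero almost surely, so the absolute value of the right side is almost surely strictly increasing in $\phi$. The result follows because $\pi_z(v)$ is strictly increasing in $|v|$. ∎
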